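\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\Nc}{{\cal N}}
\newcommand{\Ic}{{\cal I}}
\newcommand{\Cc}{{\cal C}}
\newcommand{\Fc}{{\cal F}}
\newcommand{\Rb}{{\mathbb R}}
\newcommand{\beh}{{\widehat\beta}}
\newcommand{\bet}{{\widetilde\beta}}
\newcommand{\xih}{{\widehat\xi}}
\newcommand{\rhb}{{\overline\rho}}
\newcommand{\one}{{\bf 1}}
\newcommand{\MSE}{{\rm MSE}}

\begin{document}

\title{Small Area Predictors with Oracle Accuracy\\ from Three Observations per Area}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Estimated sampling variances in the Fay-Herriot model are usually stabilized by a model for the variances.
We determine how many degrees of freedom per area are needed when the sampling variances are completely arbitrary and the model variance is given.
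The answer is two, that is, three observations per area.
With $p$ regressors, we construct an estimator of the regression coefficients whose standardized quadratic risk is at most $C\log^6(ep)$ times that of generalized least squares with known variances.
The constant $C$ is absolute, and the bound holds for every number of areas, every design and all variances.
For bounded $p$, the mean squared error of the resulting predictor is within a constant factor of that of the best linear unbiased predictor in every area.
With one degree of freedom, no predictor has this property.
Predictors linear in the direct estimates, including the closed-form dual shrinkage predictor, fail even with four degrees of freedom.
When the leverages are small, a refinement of the estimator comes arbitrarily close to the optimal variance ratio $(n+1)/(n-1)$ for $n\geq 2$ degrees of freedom.
\end{abstract}

\section{Introduction}

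Area-level methods of small area estimation weight each direct estimate according to its precision.
In the model of Fay and Herriot (1979), the direct estimate $y_i$ and the mean $\xi_i$ of the $i$-th of $m$ areas satisfy
$$
y_i\mid\xi_i\sim\Nc(\xi_i,\sigma_i^2),\qquad \xi_i\sim\Nc(z_i^T\beta,\tau^2),
$$
and the best linear unbiased predictor (BLUP) depends on all the $\sigma_i^2$.
What a survey supplies is a statistic $V_i\sim\sigma_i^2\chi^2_{n_i}$, and in a small area $n_i$ is small.
Wang and Fuller (2003) evaluated the plug-in predictor when the $n_i$ grow.
For bounded $n_i$, Maiti, Ren and Sinha (2014) gave the variances an inverse gamma distribution, and Zhao and Sugasawa (2026) developed a nonparametric empirical Bayes approach.
Tamae and Kubokawa (2015) linearized a logarithm in the inverse gamma model and obtained a closed-form predictor which shrinks both means and variances.
They recommended it for small $n_i$ as well, although the linearization is justified only for large $n_i$.

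\medskip
A more basic question lies behind these proposals.
Is a model for the variances needed to reach the order of accuracy of the BLUP, and if not, how small may the $n_i$ be?

\medskip
For $\tau^2=0$ and $z_i=1$, this is the common mean problem of Bartlett (1936) and Neyman and Scott (1948).
When $n_i=n$ and $m\to\infty$, their estimating equation has efficiency $(n-1)/(n+1)$, while the plug-in weighted mean has efficiency $(n-4)/(n-2)$ for $n>4$ (Cochran, 1937).
See Carroll and Cline (1988) for regression and Bickel and Klaassen (1986) for efficiency with incidental parameters.
These are limit theorems under regularity conditions on the variances.
They do not bound the mean squared error (MSE), and they do not cover the case in which a few areas carry most of the information.
The finite-sample bounds of Kurata and Kariya (1996) are of Kantorovich type and diverge with $m$ when the $n_i$ are bounded.
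Without any variance estimates, the accuracy of the known-variance oracle is unattainable (Chierichetti, Dasgupta, Kumar and Lattanzi, 2014); see Compton and Valiant (2024) and Han, Shetty and Shkrob (2026) for the rates in that case.
We know of no earlier bound on the ratio to the oracle risk which is uniform in $m$ and in the variances at $n_i=2$, even for a common mean.

\medskip
In this paper, we show that $n_i\geq2$ is the exact threshold.
Let $\tau^2\geq0$ be given, and let $\Ic$ be the information matrix for $\beta\in\Rb^p$ with known variances.
We construct $\beh$ and $\xih_k$ such that
$$
E[(\beh-\beta)^T\Ic(\beh-\beta)]\leq Cp\log^6(ep),\qquad
\frac{E[(\xih_k-\xi_k)^2]}{\MSE\ \text{of the BLUP}}\leq Cp\log^6(ep),
$$
with an absolute constant $C$ and no condition on $m$, the design or the variances.
The oracle value of the first risk is $p$.
For $n_i=1$, every predictor has an unbounded MSE ratio, already for two areas.
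Nonlinearity is essential: for $n_i=2$, every predictor that is linear in the $y_i$ given the $V_i$ has worst-case ratio at least $(m-1)/16$, however it shrinks the variances.

\medskip
The difficulty is that a very small $V_i$ has two explanations.
The area may be extremely precise, and then it must prevail over all the others.
Or $V_i$ may be small by accident, which happens in many areas when $m$ is large.
We let fits from random groups of areas vote against the possible values of the $i$-th mean, and we inflate the variance estimate by at most a power of the number of excess votes.
By symmetry, the true value receives few excess votes even when the fits are poor.
Moreover, one area can change the weight of another only by a bounded factor.
This stability allows an MSE bound at $n_i=2$, where $E[1/V_i]=\infty$.

\medskip
Several ingredients are borrowed.
The preliminary fits adapt the $\rho$-estimators of Baraud, Birg\'e and Sart (2017) to the Neyman-Scott criterion.
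Their analysis uses a random partition argument for leverages, as in Clarkson, Wang and Woodruff (2019).
Sign tests on independent subsample estimates also underlie the intervals of Kuchibhotla, Balakrishnan and Wasserman (2024).

\medskip
Section \ref{sec:model} gives the model and the construction, and Section \ref{sec:risk} proves the risk bounds.
Lower bounds and the limiting constant are treated in Section \ref{sec:lower}.
Section \ref{sec:remark} describes the limitations, and the remaining proofs are collected in the Appendix.

\section{Area-level Model and Construction of the Predictor}
\label{sec:model}

\subsection{Fay-Herriot model with arbitrary sampling variances}

For $i=1,\ldots,m$, let
\begin{equation}
y_i\mid\xi_i\sim\Nc(\xi_i,\sigma_i^2),\qquad
\xi_i\sim\Nc(z_i^T\beta,\tau^2),\qquad
V_i/\sigma_i^2\sim\chi^2_{n_i},
\label{eqn:model}
\end{equation}
where $V_i$ is independent of $(y_i,\xi_i)$ and the areas are independent.
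The vectors $z_i$ are nonzero and span $\Rb^p$.
The model variance $\tau^2\geq0$ is known, while $\beta$ and $\sigma_1^2,\ldots,\sigma_m^2>0$ are unknown constants.
The case $\tau^2=0$ is heteroscedastic regression with $n_i+1$ replicates at $z_i$.
Put
$$
t_i=\tau^2+\sigma_i^2,\qquad
\Ic=\sum_{i=1}^m\frac{z_iz_i^T}{t_i},\qquad
\Vert b\Vert_\Ic^2=b^T\Ic b,\qquad
h_i=\frac{z_i^T\Ic^{-1}z_i}{t_i}.
$$
The leverages $h_i$ add up to $p$.
With known variances, generalized least squares has risk $p$ under the loss $\Vert\cdot\Vert_\Ic^2$, and the MSE of the BLUP of $\xi_k$ is
$$
\MSE_k^0=\frac{\tau^2\sigma_k^2}{t_k}+\Big(\frac{\sigma_k^2}{t_k}\Big)^2z_k^T\Ic^{-1}z_k .
$$

Our procedures use auxiliary random numbers.
Averaging over them gives nonrandomized procedures, to which all our upper bounds pass by the Jensen inequality.

Assume that $n_i\geq2$.
Draw $\omega_i$ uniformly on the unit sphere of $\Rb^{n_i}$ and $g_i\sim\Nc_{n_i}(0,I)$.
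Then $X_i=\sqrt{V_i}\,\omega_i+\tau g_i$ is $\Nc_{n_i}(0,t_iI)$.
With $W_i=X_{i1}^2+X_{i2}^2$, we obtain the regression model
\begin{equation}
y_i=\theta_i+e_i,\qquad \theta_i=z_i^T\beta,\qquad e_i\sim\Nc(0,t_i),\qquad W_i/t_i\sim\chi_2^2,
\label{eqn:reg}
\end{equation}
in which all the $e_i$ and $W_i$ are independent.

\subsection{Construction of the estimator and the predictor}

{\bf [1] Fits on subsets of areas.}\ \
Let $Q_i(b)=W_i+(y_i-z_i^Tb)^2$.
For $S\subset\{1,\ldots,m\}$, define
$$
T_S(b,b')=\sum_{i\in S}\frac{Q_i(b)-Q_i(b')}{Q_i(b)+Q_i(b')},\qquad
\Upsilon_S(b)=\sup_{b'}T_S(b,b'),
$$
and $\Cc_S=\{b:\Upsilon_S(b)<\inf\Upsilon_S+1\}$.
The $i$-th summand equals $\tanh\{\frac12\log Q_i(b)-\frac12\log Q_i(b')\}$.
Hence $\Upsilon_S$ is bounded and continuous, and $\Cc_S$ is nonempty and open.
Let $b_S$ be the ordinary least squares fit on $S$ of minimum norm, and draw $\bet_S$ from $\Nc_p(b_S,I)$ conditioned on $\Cc_S$.

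We say that $S$ {\it covers} $i$ if $z_i$ lies in $L_S={\rm span}\{z_k:k\in S\}$.
The set $\Cc_S$ is invariant under translations orthogonal to $L_S$.
Both $\Cc_S-\beta$ and the projection of $b_S-\beta$ on $L_S$ depend only on $(e_k,W_k)_{k\in S}$, and both change sign when all these $e_k$ do.
Therefore,
\begin{equation}
z_i^T\bet_S-\theta_i\ \text{ is symmetrically distributed whenever $S$ covers $i$.}
\label{eqn:sym}
\end{equation}

\medskip\noindent
{\bf [2] Votes.}\ \
For each level $K=1,2,4,8,\ldots$, assign the areas independently and uniformly to $K$ groups, and draw $\bet_S$ for each group $S$.
All randomizations are independent.
For real $x$, let $D_i^+(K,x)$ be the number of groups $S$ at level $K$ which cover $i$ and have $z_i^T\bet_S>x$.
Define $D_i^-(K,x)$ in the same way with $z_i^T\bet_S<x$.
The number of excess votes against the value $x$ for $\theta_i$ is
$$
D_i(x)=\max_{K,\pm}\big\{D_i^\pm(K,x)-3K/4\big\}_+ .
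$$
At most $m$ groups at a level are nonempty, so only the levels $K<4m/3$ contribute.

\medskip\noindent
{\bf [3] Adjustment of variances and means.}\ \
Define
\begin{equation}
\rho_i=\inf_{x\in\Rb}\big[(y_i-x)^2+W_i\{1+D_i(x)\}^3\big].
\label{eqn:rho}
\end{equation}
Let $\bet$ be the fit at level $K=1$, which uses all the areas.
Let $\widetilde y_i$ be the point of $[y_i-3\sqrt{\rho_i},\,y_i+3\sqrt{\rho_i}]$ nearest to $z_i^T\bet$.
The estimator of $\beta$ is
\begin{equation}
\beh=A^{-1}\sum_{i=1}^m\frac{z_i\widetilde y_i}{\rho_i},\qquad
A=\sum_{i=1}^m\frac{z_iz_i^T}{\rho_i}.
\label{eqn:est}
\end{equation}
It is equivariant: given all the $(e_i,W_i)$, the distribution of $\beh-\beta$ does not depend on $\beta$.

\medskip\noindent
{\bf [4] Prediction of $\xi_k$.}\ \
If $\tau^2=0$, put $\xih_k=z_k^T\beh$.
Otherwise, treat $v=\xi_k-z_k^T\beta$ as a further coefficient, and form the following regression.
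\begin{center}
\begin{tabular}{cccc}
response & regressor & error & error variance\\ \hline
$y_i\ (i\neq k)$ & $(z_i^T,0)$ & $e_i$ & $t_i$\\
$y_k$ & $(z_k^T,1)$ & $y_k-\xi_k$ & $\sigma_k^2$\\
$0$ & $(0,\ldots,0,1)$ & $-v$ & $\tau^2$
\end{tabular}
\end{center}
For the second row, generate $W_k$ without the term $\tau g_k$.
For the third, simulate a $\tau^2\chi_2^2$ variable.
Apply (\ref{eqn:est}) to these $m+1$ rows, and let $\xih_k$ be the fitted value in the row of $y_k$.

\section{Evaluation of the Risk}
\label{sec:risk}

From now on, $c$ and $C$ denote positive absolute constants which may change from line to line.
We write $\lambda=\log(ep)$, $|\cdot|$ for the Euclidean norm, and $\Vert Y\Vert_4=(E[Y^4])^{1/4}$.

\begin{thm}
\label{thm:main}
In the model $(\ref{eqn:reg})$, for all $m$, $p$, $z_i$, $\beta$ and $t_1,\ldots,t_m>0$,
\begin{equation}
E\big[\Vert\beh-\beta\Vert_\Ic^2\big]\leq Cp\log^6(ep).
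\label{eqn:main}
\end{equation}
In particular, this holds in the model $(\ref{eqn:model})$ whenever all $n_i\geq2$.
In that case, for every area $k$,
\begin{equation}
E[(\xih_k-\xi_k)^2]\leq Cp\log^6(ep)\,\MSE_k^0 .
\label{eqn:area}
\end{equation}
\end{thm}

Since the bounds hold for all fixed variances, they can be averaged over any distribution of the $\sigma_i^2$, including the inverse gamma distribution of the random dispersion model.

\medskip
Let $r_i^2=e_i^2+W_i$ and $u_i=e_i/r_i$.
Then $r_i$ is the length of a spherical normal vector in $\Rb^3$.
Hence $r_i^2/t_i\sim\chi_3^2$, and $u_i$ is uniform on $[-1,1]$ and independent of $r_i$.
We measure the error of a preliminary fit by
$$
N(b)=\sum_{i=1}^m w\Big(\frac{z_i^T(b-\beta)}{r_i}\Big)^2,\qquad w(x)=\frac{x}{1+|x|},\qquad
N_S=\sup_{b\in\Cc_S}N(b).
$$
The next two lemmas are proved in the Appendix.

\begin{lem}
\label{lem:pilot}
If $S$ contains each area independently with probability $1/K$, then $\Vert N_S\Vert_4\leq CK^2p\lambda$.
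Moreover, the number of areas not covered by $S$ is at most $N_S$.
\end{lem}

Since $w$ is bounded, a preliminary fit may still be arbitrarily bad in a few areas.
This is what the weights $\rho_i$ repair.
To describe them, put
$$
\rhb_i=r_i^2\{1+D_i(\theta_i)\}^3,\qquad
\kappa_i=\sup_{|x-\theta_i|>r_i/4}\{1+D_i(x)\}^{-3},\qquad M=\sum_{i=1}^m\kappa_i,
$$
and let $H$ be the smallest $x\geq0$ such that $\sum_ih_i\one(\rhb_i>xt_i)\leq1/2$.

\begin{lem}
\label{lem:weight}
For every $i$, we have $\min\{9r_i^2/16,\ W_i/\kappa_i\}\leq\rho_i\leq\rhb_i$.
Furthermore, $\Vert H\Vert_4\leq C\lambda^4$ and $\Vert M\Vert_4\leq Cp\lambda$.
\end{lem}

We now prove Theorem \ref{thm:main} in four steps.

\medskip\noindent
{\bf [1] Stability of the weights.}\ \
Let $\Fc_i$ be generated by all the $r_k$, the $u_k$ for $k\neq i$, the groups at all levels, and the fits of the groups not containing $i$.
Then $u_i$ is independent of $\Fc_i$.
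A superscript $(i)$ indicates a quantity computed after discarding, at each level, the vote of the group containing $i$.
The thresholds $3K/4$ are left unchanged.
Since $D_k^{(i)}(x)\leq D_k(x)\leq D_k^{(i)}(x)+1$ for all $k$ and $x$, we have
\begin{equation}
\begin{gathered}
\rho_k^{(i)}\leq\rho_k\leq8\rho_k^{(i)},\qquad
H^{(i)}\leq H\leq8H^{(i)},\\
\kappa_k\leq\kappa_k^{(i)}\leq8\kappa_k,\qquad
M\leq M^{(i)}\leq 8M.
\end{gathered}
\label{eqn:stab}
\end{equation}
The variables $H^{(i)}$ and $M^{(i)}$, all the $\kappa_k^{(i)}$, and the $\rho_k^{(i)}$ for $k\neq i$ are $\Fc_i$-measurable.

Put $U_i=W_i/r_i^2=1-u_i^2$, so that $P(U_i\leq x\mid\Fc_i)\leq x$ for $x\geq0$.
Let $q_i=\rho_i/r_i^2$.
If $q_i<1/2$, then Lemma \ref{lem:weight} gives $q_i\geq U_i/\kappa_i\geq U_i/\kappa_i^{(i)}$.
Thus, for any nonnegative nonincreasing function $g$, which may depend on $\Fc_i$,
\begin{equation}
E[g(q_i)\one(q_i<1/2)\mid\Fc_i]\leq\kappa_i^{(i)}\int_0^\infty g(x)\,dx .
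\label{eqn:key}
\end{equation}

\medskip\noindent
{\bf [2] Decomposition of the error.}\ \
Let $\Vert b\Vert_*^2=\sum_i(z_i^Tb)^2/\rhb_i$.
Since $(z_i^Tb)^2/t_i\leq h_i\Vert b\Vert_\Ic^2$, the areas with $\rhb_i>Ht_i$ contribute at most one half of $\Vert b\Vert_\Ic^2$.
It follows that
\begin{equation}
\Vert b\Vert_\Ic^2\leq2H\Vert b\Vert_*^2\leq2H\,b^TAb\qquad(b\in\Rb^p).
\label{eqn:norm}
\end{equation}
Divide the areas into
$$
I_1=\{i:q_i\geq1/2\},\quad I_2=\{i:1/(2p)\leq q_i<1/2\},\quad I_3=\{i:q_i<1/(2p)\}.
$$
With $d_i=\widetilde y_i-\theta_i$, we have $\beh-\beta=\Delta_1+\Delta_2+\Delta_3$, where $\Delta_j=A^{-1}\sum_{i\in I_j}z_id_i/\rho_i$.
Weighted least squares is an orthogonal projection, so that
\begin{equation}
\Vert\Delta_j\Vert_*^2\leq\Delta_j^TA\Delta_j\leq\sum_{i\in I_j}d_i^2/\rho_i .
\label{eqn:proj}
\end{equation}
We always have $|d_i|\leq r_i+3\sqrt{\rho_i}$.
In particular, $|d_i|\leq4r_i$ on $I_2\cup I_3$.

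\medskip\noindent
{\bf [3] Evaluation of the three terms.}\ \
Let $i\in I_1$ and $\ell_i=z_i^T(\bet-\beta)/r_i$.
If $|\ell_i|\leq1$, then $|z_i^T\bet-y_i|\leq2r_i\leq3\sqrt{\rho_i}$.
Hence $d_i=r_i\ell_i$ and $d_i^2/\rho_i\leq8w(\ell_i)^2$.
If $|\ell_i|>1$, then $d_i^2/\rho_i\leq(3+\sqrt2)^2\leq80w(\ell_i)^2$.
By (\ref{eqn:norm}) and (\ref{eqn:proj}),
\begin{equation}
\Vert\Delta_1\Vert_\Ic^2\leq160HN(\bet).
\label{eqn:D1}
\end{equation}

For $i\in I_2$, we have $d_i^2/\rho_i\leq16g(q_i)$ with $g(x)=\min(2p,1/x)\one(x<1/2)$.
The integral of $g$ is $\lambda$.
Replacing $H$ by $8H^{(i)}$ in the $i$-th term and using (\ref{eqn:key}) and (\ref{eqn:stab}), we get
\begin{equation}
E[\Vert\Delta_2\Vert_\Ic^2]\leq C\lambda\sum_iE[H^{(i)}\kappa_i^{(i)}]\leq C\lambda E[HM].
\label{eqn:D2}
\end{equation}

For $I_3$, the bound (\ref{eqn:proj}) is too crude, because $1/x$ is not integrable at zero.
We use instead
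\begin{equation}
\Vert\Delta_3\Vert_*^2\leq16\,\#I_3\sum_{i\in I_3}r_i^2\Vert b_i\Vert_*^2,\qquad b_i=A^{-1}z_i/\rho_i .
\label{eqn:CS}
\end{equation}
Put $\widehat h_i=z_i^Tb_i\in(0,1]$.
Since $b_i^TAb_i=\widehat h_i/\rho_i$, we have $\sum_{k\neq i}(z_k^Tb_i)^2/\rho_k=\widehat h_i(1-\widehat h_i)/\rho_i$.
Using $\rhb_i\geq r_i^2$ for the $i$-th term of $\Vert b_i\Vert_*^2$ and $\rhb_k\geq\rho_k$ for the others, we obtain
$$
r_i^2\Vert b_i\Vert_*^2\leq1+\widehat h_i(1-\widehat h_i)/q_i .
$$
If the $z_k$, $k\neq i$, do not span $\Rb^p$, then $\widehat h_i=1$ and the last term vanishes.
Otherwise, let
$$
s_i=r_i^{-2}z_i^T\Big(\sum_{k\neq i}z_kz_k^T/\rho_k\Big)^{-1}z_i .
$$
Then $\widehat h_i=s_i/(s_i+q_i)$, and $s_i^{(i)}\leq s_i\leq8s_i^{(i)}$ by (\ref{eqn:stab}).
Therefore,
$$
\frac{\widehat h_i(1-\widehat h_i)}{q_i}=\frac{s_i}{(s_i+q_i)^2}\leq\frac{8s_i^{(i)}}{(s_i^{(i)}+q_i)^2}.
$$
The integral of the right side over $q_i>0$ is $8$, whatever the value of $s_i^{(i)}$.
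In both cases, (\ref{eqn:key}) gives
\begin{equation}
E[r_i^2\Vert b_i\Vert_*^2\one(i\in I_3)\mid\Fc_i]\leq9\kappa_i^{(i)}.
\label{eqn:one}
\end{equation}

It remains to treat the factor $\#I_3$.
If $k\in I_3$, then $U_k<\kappa_k/(2p)$.
Thus $\#I_3\leq1+J_i$, where
$$
J_i=\sum_{k\neq i}\one\big(U_k<\kappa_k^{(i)}/(2p)\big)\ \leq\ J=\sum_k\one(U_k<4\kappa_k/p),
$$
and $J_i$ is $\Fc_i$-measurable.
By (\ref{eqn:norm}), (\ref{eqn:CS}) and (\ref{eqn:one}),
$$
E[\Vert\Delta_3\Vert_\Ic^2]\leq C\sum_iE[H^{(i)}(1+J_i)\kappa_i^{(i)}]\leq CE[HM(1+J)].
$$
Conditioning the $k$-th term of $J$ on $\Fc_k$, we see that
$$
E[HMJ]\leq8\sum_kE\big[H^{(k)}M^{(k)}\one(U_k<4\kappa_k^{(k)}/p)\big]\leq CE[HM^2]/p .
$$
Consequently,
\begin{equation}
E[\Vert\Delta_3\Vert_\Ic^2]\leq C\{E[HM]+E[HM^2]/p\}.
\label{eqn:D3}
\end{equation}
By Lemmas \ref{lem:pilot} and \ref{lem:weight} and the H\"older inequality, each of (\ref{eqn:D1}), (\ref{eqn:D2}) and (\ref{eqn:D3}) contributes at most $Cp\lambda^6$ to the risk.
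This proves (\ref{eqn:main}).

\medskip\noindent
{\bf [4] The area predictor.}\ \
For $\tau^2=0$, (\ref{eqn:area}) follows from (\ref{eqn:main}) by the Cauchy-Schwarz inequality.
For $\tau^2>0$, the errors and variance statistics of the augmented regression are independent and distributed as in (\ref{eqn:reg}).
By equivariance, (\ref{eqn:main}) applies to it in dimension $p+1$, although the coefficient $v$ is random.
Let $(b,x)$ be the error in estimating $(\beta,v)$, and put $x'=x+\tau^2z_k^Tb/t_k$.
The loss in the augmented regression is
$$
\sum_{i\neq k}\frac{(z_i^Tb)^2}{t_i}+\frac{(z_k^Tb+x)^2}{\sigma_k^2}+\frac{x^2}{\tau^2}
=\Vert b\Vert_\Ic^2+\frac{t_k}{\tau^2\sigma_k^2}(x')^2 .
$$
Since $\xih_k-\xi_k=(\sigma_k^2/t_k)z_k^Tb+x'$, the Cauchy-Schwarz inequality bounds its square by $\MSE_k^0$ times this loss.
The proof of Theorem \ref{thm:main} is complete.

\section{Lower Bounds and the Limiting Constant}
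\label{sec:lower}

The obstructions appear already in the simplest design, with $p=1$, $z_i=1$ and $n_i=n$.
For a predictor $\delta$ of $\xi_1$, let
$$
R_m(\delta)=\sup_{\beta,\sigma_1^2,\ldots,\sigma_m^2}E[(\delta-\xi_1)^2]/\MSE_1^0 .
$$
Call $\delta$ {\it conditionally linear} if $\delta=a_0(V)+\sum_ia_i(V)y_i$ for some functions $a_i$ of $V=(V_1,\ldots,V_m)$.
For given $\tau^2$, the plug-in predictor is of this form.
So is the predictor of Tamae and Kubokawa (2015), whose dispersion parameters are estimated from $V$ alone.

\begin{thm}
\label{thm:lower}
Let $\tau^2\geq0$ be fixed and $m\geq2$.

\smallskip\noindent
{\rm (i)} If $n=1$, then $R_m(\delta)=\infty$ for every predictor $\delta$.

\smallskip\noindent
{\rm (ii)} If $\delta$ is conditionally linear, then
$$
R_m(\delta)\geq\frac1{2m}\Big\{\frac{m(m-1)}8\Big\}^{2/n}.
$$
This is $(m-1)/16$ for $n=2$ and is of order $m^{1/3}$ for $n=3$.
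For $n=4$ as well, the infimum of $R_m(\delta)$ over conditionally linear $\delta$ tends to infinity with $m$.

\smallskip\noindent
{\rm (iii)} If $n\geq2$, then $\liminf_{m\to\infty}\inf_\delta R_m(\delta)\geq(n+1)/(n-1)$.
\end{thm}

By Theorems \ref{thm:main} and \ref{thm:lower}, $\sup_m\inf_\delta R_m(\delta)$ is finite if and only if $n\geq2$.
The constant in (iii) is the classical one of the Neyman-Scott equation
\begin{equation}
\sum_{i=1}^m\frac{z_i(y_i-z_i^Tb)}{|X_i|^2+(y_i-z_i^Tb)^2}=0,
\label{eqn:NS}
\end{equation}
and we include a proof of (iii) for completeness.
This equation may have many roots, but our estimator selects one safely.
For $a>0$, let $\beh_a$ be the root of (\ref{eqn:NS}) in the ellipsoid $\{b:(b-\beh)^TA(b-\beh)\leq a\}$ if there is exactly one, and let $\beh_a=\beh$ otherwise.

\begin{thm}
\label{thm:sharp}
Let $n_i=n\geq2$.
For all designs and variances, $E[\Vert\beh_a-\beta\Vert_\Ic^2]\leq C(p+a)\log^6(ep)$.
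Moreover, for fixed $p$, $n$ and $\varepsilon>0$, there is an $a$ such that
$$
\limsup\ \sup_{x\neq0}\frac{E[\{x^T(\beh_a-\beta)\}^2]}{x^T\Ic^{-1}x}\leq\frac{n+1}{n-1}+\varepsilon
$$
along every sequence of designs and variances with $\max_ih_i\to0$.
\end{thm}

The proof of Theorem \ref{thm:lower} (iii) uses only variances with bounded ratios, for which $\max_ih_i\to0$.
Hence the constant $(n+1)/(n-1)$ in Theorem \ref{thm:sharp} cannot be lowered.
Both theorems are proved in the Appendix.

\section{Concluding Remarks}
\label{sec:remark}

Without a model for the sampling variances, three observations per area are necessary and sufficient for the order of accuracy of the BLUP.
When $n_i\leq4$, shrinking the $V_i$ towards one another cannot give this guarantee; the procedure must be nonlinear in the direct estimates.

The results have three limitations.
First, $\tau^2$ is given.
Some such condition is needed for a uniform comparison with the BLUP.
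For example, take $m=2$, $z_i=1$ and the known boundary values $\sigma_1^2=0$, $\sigma_2^2=1$.
A finite MSE ratio at $\tau^2=0$ forces the predictor of $\xi_2$ to be $y_1$.
For general $\tau^2$, this predictor has MSE $2\tau^2$, whereas $\MSE_2^0\leq1$.
Second, the constant $C$ has not been optimized, and the preliminary fits require nonconvex optimization, so we make no claim about numerical performance.
Third, (\ref{eqn:main}) is optimal only up to the factor $\log^6(ep)$, and (\ref{eqn:area}) loses a further factor $p$.
We do not know whether these factors can be removed when $n_i=2$.

\appendix
\section{Appendix}

{\bf [1] Proof of Lemma \ref{lem:pilot}.}\ \
Condition on $r_1,\ldots,r_m$.
As $b$ varies, the vector $\ell$ with $\ell_i=z_i^T(b-\beta)/r_i$ ranges over a $p$-dimensional subspace $L$ of $\Rb^m$.
Applying $w$ to each coordinate, we have $N(b)=|w(\ell)|^2$.
Since $Q_i(b)=r_i^2(1-2u_i\ell_i+\ell_i^2)$,
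$$
T_S(b,\beta)=\sum_{i=1}^m\one(i\in S)f(u_i,\ell_i),\qquad f(u,x)=1-\frac2{2-2ux+x^2}.
$$
For $x\neq0$, direct integration gives
$$
E[f(u_i,x)]=1-\frac1{2x}\log\frac{2+2x+x^2}{2-2x+x^2}
=\frac1x\int_0^x\frac{2s^2+s^4}{4+s^4}\,ds\geq c_0w(x)^2
$$
with an absolute $c_0>0$.
Hence $E[T_S(b,\beta)]\geq c_0N(b)/K$.
For $|u|\leq1$, we also have
$$
\Big|\frac{\partial f}{\partial x}\Big|\leq\frac{4(1+|x|)}{\{1+(|x|-1)^2\}^2}\leq Cw'(x).
$$
By the Hoeffding inequality, the centered process $Z(\ell)=T_S(b,\beta)-E[T_S(b,\beta)]$ has sub-Gaussian increments with respect to the distance $C|w(\ell)-w(\ell')|$.
Also, $Z(0)=0$.

For $a\geq1$, let $L(a)=\{\ell\in L:|w(\ell)|^2\leq a\}$ and $F_i=\sup_{\ell\in L(a)}|w(\ell_i)|$.
We claim that
\begin{equation}
\sum_iF_i^2\leq Cap .
\label{eqn:env}
\end{equation}
Assign the indices independently and uniformly to $\lceil8a\rceil$ classes, and write $k\sim i$ if $k$ and $i$ are in the same class.
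Let $h_i'=\sup_{\ell\in L}\ell_i^2/\sum_{k\sim i}\ell_k^2$, where $0/0=0$.
These are the leverages within the classes, so $\sum_ih_i'\leq\lceil8a\rceil p$.
Fix $i$ and $\ell\in L(a)$.
By the Markov inequality, $\sum_{k\sim i,k\neq i}w(\ell_k)^2\leq1/4$ with probability at least $1/2$.
On this event, $|\ell_k|\leq2|w(\ell_k)|$ for those $k$, and therefore $h_i'\geq\ell_i^2/(1+\ell_i^2)\geq w(\ell_i)^2$.
Thus $F_i^2\leq2E[h_i']$, which proves (\ref{eqn:env}).

We use two standard results.
First, a fixed monotone transform of a $p$-dimensional space of functions is a VC-subgraph class of index at most $Cp$.
For $0<\varepsilon<1$, any subclass with envelope $F$ is covered by $(C/\varepsilon)^{Cp}$ balls of $L^2$-radius $\varepsilon\Vert F\Vert_{L^2}$ (van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18 and Theorem 2.6.7).
Second, with probability at least $1-2e^{-x}$, the oscillation of a process with sub-Gaussian increments is at most $C$ times the sum of its entropy integral and $\sqrt x$ times the diameter (Vershynin, 2018, Theorem 8.1.6).

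The set $w(L(a))$ has diameter at most $2\sqrt a$.
By (\ref{eqn:env}), its metric entropy at radius $\varepsilon\leq2\sqrt a$ is at most $Cp\log(C\sqrt{ap}/\varepsilon)$.
Hence, with probability at least $1-2e^{-x}$,
$$
\sup_{\ell\in L(a)}|Z(\ell)|\leq C\sqrt{a(p\lambda+x)} .
$$
Let $a_0=C_1K^2(p\lambda+x)$, and apply this with $(2^ja_0,x+j)$ in place of $(a,x)$ for $j=0,1,\ldots$.
If the absolute constant $C_1$ is large, the $j$-th bound is at most $c_02^ja_0/(4K)$.
Thus, with probability at least $1-4e^{-x}$,
$$
T_S(b,\beta)\geq\frac{c_0}{2K}\{N(b)-a_0\}\qquad\text{for all }b.
$$
By antisymmetry of $T_S$, this gives $\Upsilon_S(\beta)\leq c_0a_0/(2K)$.
For $b\in\Cc_S$, we have $T_S(b,\beta)\leq\Upsilon_S(b)\leq\Upsilon_S(\beta)+1$.
Hence $N_S\leq2a_0+2K/c_0\leq CK^2(p\lambda+x)$ on this event, and the moment bound follows.

Finally, choose $b_0$ orthogonal to $L_S$ with $z_i^Tb_0\neq0$ for every uncovered $i$.
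If $b\in\Cc_S$, then $b+sb_0\in\Cc_S$ for all $s$.
As $s\to\infty$, each uncovered area contributes one to $N(b+sb_0)$ in the limit.
This proves the second assertion.

\bigskip\noindent
{\bf [2] Proof of Lemma \ref{lem:weight}.}\ \
Taking $x=\theta_i$ in (\ref{eqn:rho}) gives $\rho_i\leq\rhb_i$.
If $|x-\theta_i|\leq r_i/4$, then $(y_i-x)^2+W_i\geq(3r_i/4)^2$ by the triangle inequality.
For all other $x$, the expression in (\ref{eqn:rho}) is at least $W_i/\kappa_i$.
This gives the lower bound on $\rho_i$.

Given the groups at level $K$, their fits are independent.
By (\ref{eqn:sym}), each is counted in $D_i^+(K,\theta_i)$ with probability at most $1/2$, and likewise for $D_i^-(K,\theta_i)$.
The Hoeffding inequality gives, for $x\geq0$,
$$
P\{D_i(\theta_i)>x\}\leq2\sum_K\exp\{-2(K/4+x)^2/K\}\leq2\sum_Ke^{-K/8-x}\leq Ce^{-x}.
$$
Therefore,
$$
P(\rhb_i>xt_i)\leq P(\chi_3^2>x^{1/4})+P\{1+D_i(\theta_i)>x^{1/4}\}\leq C\exp(-x^{1/4}/4).
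$$
Since $\sum_ih_i=p$, the Markov inequality yields $P(H>x)\leq Cp\exp(-x^{1/4}/4)$.
Thus $\Vert H\Vert_4\leq C\lambda^4$.

Call a group $S$ {\it accurate} for $i$ if it covers $i$ and $|z_i^T\bet_S-\theta_i|\leq r_i/4$.
Since $w(1/4)=1/5$, Lemma \ref{lem:pilot} shows that $S$ is inaccurate for at most $26N_S$ areas.
Let $B_K$ be the set of areas for which more than $K/8$ groups at level $K$ are inaccurate.
Summing over the $K$ groups, we have $\#B_K\leq(8/K)\sum_S26N_S$, so that $\Vert\#B_K\Vert_4\leq CK^2p\lambda$.

If $i\notin B_K$, then $D_i(x)\geq K/8$ whenever $|x-\theta_i|>r_i/4$.
Each $i$ belongs to $B_K$ for large $K$, because most groups are then empty.
If $K$ is the first level with $i\in B_K$, then $\kappa_i\leq(16/K)^3$.
This is trivial for $K=1$, and otherwise follows from $i\notin B_{K/2}$.
Hence
\begin{equation}
\Vert M\Vert_4\leq\sum_{K=1,2,4,\ldots}(16/K)^3\Vert\#B_K\Vert_4\leq Cp\lambda .
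\label{eqn:M}
\end{equation}

\bigskip\noindent
{\bf [3] Proof of Theorem \ref{thm:lower}.}\ \
We first reduce to $\tau^2=0$.
Suppose that $R_m(\delta)<R<\infty$.
For data from the model with $\tau^2=0$ and variances $t_i$, estimate $\beta$ by
$$
\delta_s(y,V)=s^{-1}E_v[\delta(sy+v,s^2V)-v_1],\qquad v\sim\Nc_m(0,\tau^2I).
$$
This estimator is conditionally linear if $\delta$ is.
Comparison with the mean weighted by $\sigma_i^{-2}$ shows that $\MSE_1^0\leq(\sum_i\sigma_i^{-2})^{-1}+2\tau^2$.
Hence the MSE of $\delta_s$ is at most $R_m(\delta)\{(\sum_it_i^{-1})^{-1}+2\tau^2/s^2\}$.
For any prescribed compact set of positive variances, a large $s$ therefore gives
\begin{equation}
E[(\delta_s-\beta)^2]\leq R\Big/\sum_it_i^{-1}\qquad\text{for all $\beta$ and all $t$ in the set.}
\label{eqn:ass}
\end{equation}
Here $R\geq1$, since the weighted mean is minimax for known variances.

\smallskip
For (i), let $0<\varepsilon<1$ and mix the following two priors equally.
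Under the first, $\beta$ is uniform on $[0,1]$ and $t_1=\varepsilon$.
Under the second, $\beta$ is uniform on $[2,3]$ and $t_2=\varepsilon$.
All the other variances equal one.
In the coordinates $(y_i,\sqrt{V_i})$, consider the set where $y_1\in[0,1]$, $y_2\in[2,3]$, $V_1,V_2\leq\varepsilon$, and all remaining coordinates lie in $[0,1]$.
This set has volume $\varepsilon$, and both marginal densities are at least $c_m\varepsilon^{-1/2}$ on it, with $c_m>0$ depending only on $m$.
Every estimate is at distance at least $1/2$ from one of $[0,1]$ and $[2,3]$.
So the Bayes risk is at least $c_m\sqrt\varepsilon/8$, whereas (\ref{eqn:ass}) bounds it by $R\varepsilon$.
This is impossible for small $\varepsilon$.

\smallskip
For (ii), denote the weights of $\delta_s$ by $a_i$.
Boundedness of the risk in $\beta$ forces $\sum_{i=1}^ma_i=1$ almost surely, and the risk is at least $E[\sum_{i=1}^ma_i^2t_i]$.
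Put $\varepsilon=1/(2Rm)$.
Let $E_i$ refer to $t_i=\varepsilon$, and $E_{ik}$ to $t_i=t_k=\varepsilon$, all other variances being one.
From (\ref{eqn:ass}), $E_{ik}[(1-a_i-a_k)^2]\leq mR\varepsilon/2=1/4$.
Hence $E_{ik}[a_i^2+a_k^2]\geq1/8$.
The density of $\chi_n^2$ is everywhere at least $\varepsilon^{n/2}$ times that of $\varepsilon\chi_n^2$.
It follows that
$$
\frac12=mR\varepsilon\geq\sum_i\sum_{k\neq i}E_i[a_k^2]
\geq\varepsilon^{n/2}\sum_{i<k}E_{ik}[a_i^2+a_k^2]\geq\varepsilon^{n/2}\frac{m(m-1)}{16},
$$
which gives the displayed bound in (ii).

\smallskip
For (iii) and the case $n=4$, let the $t_i$ be independent and uniform on $[1,T]$.
As $m\to\infty$, the average of the right side of (\ref{eqn:ass}) is $R\{1+o(1)\}/(mE[1/t])$.
Let $E^*$ denote expectation for one area after reweighting by $(1/t)/E[1/t]$, so that $\log t$ becomes uniform on $[0,\log T]$.

Put $G=(y-\beta)^2+V$ and $Y=G/t$.
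The score for $\beta$ in the mixture is $(y-\beta)E[1/t\mid G]$.
Its variance is
$$
I_T=\frac{E[G\,E[1/t\mid G]^2]}{n+1}=\frac{E[1/t]}{n+1}\,E^*\big[E[Y\mid G]\big].
$$
Under the uniform prior, $Y$ given $G$ has density proportional to $x^{(n-3)/2}e^{-x/2}$ on $[G/T,G]$.
Under $E^*$, these endpoints tend in probability to $0$ and $\infty$ as $T\to\infty$.
So $E[Y\mid G]\to n-1$ in probability.
This conditional mean is at most $C_n(1+G/T)\leq C_n(1+Y)$, and $Y\sim\chi^2_{n+1}$.
By uniform integrability, $I_T/E[1/t]\to(n-1)/(n+1)$.
The van Trees inequality with increasingly diffuse priors shows that the maximum risk over $\beta$ is at least $1/(mI_T)$.
Letting $m\to\infty$ and then $T\to\infty$ proves (iii).

For a conditionally linear estimator, the Cauchy-Schwarz and Jensen inequalities bound the average risk below by
$$
E\Big[\Big(\sum_i\frac1{E[t_i\mid V_i]}\Big)^{-1}\Big]\geq\frac1{mI_T'},\qquad
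I_T'=E\Big[\frac1{E[t\mid V]}\Big].
$$
With $Y'=V/t$, we have $I_T'/E[1/t]=E^*[\{E[Y'\mid V]E[1/Y'\mid V]\}^{-1}]$, and the integrand is at most one.
For $n=4$, the conditional density of $Y'$ is proportional to $e^{-x/2}$ on $[V/T,V]$.
Thus $E[Y'\mid V]\to2$ and $E[1/Y'\mid V]\to\infty$ in probability under $E^*$.
Hence $I_T'/E[1/t]\to0$, which completes the proof of (ii).

\bigskip\noindent
{\bf [4] Proof of Theorem \ref{thm:sharp}.}\ \
By (\ref{eqn:norm}), every point $b$ of the ellipsoid satisfies $\Vert b-\beh\Vert_\Ic^2\leq2Ha$.
The first assertion follows from Theorem \ref{thm:main} and Lemma \ref{lem:weight}.

Now let $\max_ih_i\to0$, and put $\eta=\max_ih_it_i/r_i^2$.
Then $\eta\to0$ in probability, since $P(\eta>x)\leq C\sum_i(h_i/x)^{3/2}$.
For $\ell_i=z_i^T(b-\beta)/r_i$, (\ref{eqn:norm}) gives
$$
\max_i\ell_i^2\leq\eta\Vert b-\beta\Vert_\Ic^2\leq2H\eta|\ell|^2 .
$$
If $\max_i|\ell_i|\geq1/4$, scaling $\ell$ down until this maximum equals $1/4$ shows that $N(b)\geq1/(50H\eta)$.
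By Lemma \ref{lem:pilot}, for each fixed $K$ and with probability tending to one, no set $\Cc_S$ at level $K$ contains such a $b$.
Every group at that level is then accurate for all areas, and $B_K$ is empty.
The tail bound in the proof of Lemma \ref{lem:pilot} bounds all moments of $\#B_K$, so $\Vert\#B_K\Vert_4\to0$.
Dominated convergence in (\ref{eqn:M}) gives $\Vert M\Vert_4\to0$.

It follows from (\ref{eqn:D2}) and (\ref{eqn:D3}) that $E[\Vert\Delta_2+\Delta_3\Vert_\Ic^2]\to0$.
By (\ref{eqn:D1}), $E[\Vert\Delta_1\Vert_\Ic^4]\leq C_p$ for a constant depending only on $p$.
Hence $\Vert\beh_a-\beta\Vert_\Ic^2$ is uniformly integrable.
By (\ref{eqn:key}), $I_2\cup I_3$ is empty with probability at least $1-4E[M]$.
On that event,
\begin{equation}
{\rm tr}(\Ic^{-1}A)\leq2\sum_ih_it_i/r_i^2,
\label{eqn:tr}
\end{equation}
and the right side has mean $2p$.

Put $\gamma=\Ic^{1/2}(b-\beta)$ and $\zeta_i=\Ic^{-1/2}z_i/\sqrt{t_i}$, so that $\sum_i\zeta_i\zeta_i^T=I$ and $|\zeta_i|^2=h_i$.
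With $\epsilon_i=e_i/\sqrt{t_i}$, equation (\ref{eqn:NS}) becomes
$$
\sum_i\zeta_i\psi_i(\zeta_i^T\gamma)=0,\qquad
\psi_i(x)=\frac{\epsilon_i-x}{|X_i|^2/t_i+(\epsilon_i-x)^2}.
$$
The functions $\psi_i$ are independent and identically distributed.
By spherical symmetry,
$$
E[\psi_i(0)]=0,\qquad E[\psi_i(0)^2]=\frac1{n^2-1},\qquad E[\psi_i'(0)]=-\frac1{n+1}.
$$
Since $|X_i|^2\geq W_i$, we also have $|\psi_i''(x)|\leq C(t_i/r_i^2)^{3/2}$ for $|x|\leq r_i/(2\sqrt{t_i})$.
Uniformly on bounded sets of $\gamma$, the Jacobian of the equation thus differs from $\sum_i\zeta_i\zeta_i^T\psi_i'(0)$ by $O_p(\sqrt\eta\sum_ih_it_i/r_i^2)=o_p(1)$.
By the weak law of large numbers, it converges in probability to $-I/(n+1)$.
Consequently, with probability tending to one, there is a root
$$
\gamma^*=\Gamma+o_p(1),\qquad \Gamma=(n+1)\sum_i\zeta_i\psi_i(0),\qquad
E[\Gamma\Gamma^T]=\frac{n+1}{n-1}I .
$$
The ellipsoid is bounded in probability in these coordinates, so with probability tending to one it contains no other root.

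Let $\Omega$ be the event that the ellipsoid contains $\gamma^*$.
We have $E[|\Gamma|^2]\leq3p$.
Together with (\ref{eqn:main}), (\ref{eqn:tr}) and the Markov inequality, this gives $\limsup P(\Omega^c)\leq\pi_p(a)$, where $\pi_p(a)$ depends only on $p$ and $a$ and tends to zero as $a\to\infty$.
Furthermore,
$$
\Ic^{1/2}(\beh_a-\beta)=\Gamma\one_\Omega+\Ic^{1/2}\Delta_1\one_{\Omega^c}+o_p(1).
$$
By uniform integrability, the upper limit in the theorem is at most $(n+1)/(n-1)+\{C_p\pi_p(a)\}^{1/2}$.
Taking $a$ large completes the proof.

\end{document}
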